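# On Functional Inequalities along the JKO Scheme: Sharp Bounds from Semi-Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of the Jordan–Kinderlehrer–Otto (JKO) scheme for the Fokker–Planck equation is a Semi-Unbalanced Optimal Transport (SUOT) problem, which has a closed form for Gaussian data. We prove that this closed form controls arbitrary data. Let the potential be $\lambda$-convex and let $h$ be the step size, with $1+\lambda h>0$. If the input satisfies a logarithmic Sobolev inequality with constant $\sigma^2$, then the output satisfies one with constant $s^2$, where $(1+\lambda h)s^2=\sigma s+h$. The same rule holds for the Talagrand and Poincaré inequalities. All three bounds are sharp and dimension-free, and they require neither smoothness nor log-concavity of the input. We deduce time-uniform inequalities for the JKO and Wasserstein proximal gradient iterates, a contraction of relative entropy between JKO trajectories, and a sharp logarithmic Sobolev inequality for the marginals of unbalanced optimal plans.

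## 1 Introduction

The JKO scheme [16] is the implicit Euler method for the Fokker–Planck equation $\partial_t\rho=\Delta\rho+\nabla\cdot(\rho\nabla V)$ in Wasserstein space. It is used to construct solutions of evolution equations [2] and to design sampling algorithms [20, 23]. A continuing line of work asks which estimates for the equation already hold at a fixed step size. Positive answers include $L^p$ and Sobolev bounds [10], Lipschitz bounds [11], an asymptotic Li–Yau–Hamilton inequality [9] and, very recently, Wasserstein contractivity [8].

One basic estimate is missing from this list. If $V$ is $\lambda$-convex and $\rho_0$ satisfies a logarithmic Sobolev inequality with constant $\sigma_0^2$, Bakry–Émery theory [3, 4, 7] shows that $\rho_t$ satisfies one with constant
$$e^{-2\lambda t}\sigma_0^2+2\int_0^te^{-2\lambda r}\,dr. \tag{1}$$
This gives dimension-free concentration along the whole flow. The usual proofs rely on a Markov kernel, whereas the JKO step is nonlinear and solves a Monge–Ampère equation. The step can also destroy log-concavity, so curvature criteria do not apply to its output. To our knowledge, it was not known whether the logarithmic Sobolev constant of the output admits any bound in terms of $\lambda$, $h$ and the constant of the input alone.

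**Contributions.** We find the optimal such bound. Our starting point is the work of Nguyen, Le, Nguyen, Pham and Ho [18] on Gaussian barycenters. They solve SUOT between Gaussians, view its value as a function of the fixed marginal, and combine the Wasserstein gradient of this function with its convexity in the linear structure. We carry that method from covariance matrices to general measures.

1. The Gaussian SUOT formula bounds the logarithmic Sobolev, Talagrand and Poincaré constants after a JKO step. The bound is attained, and its validity characterizes $\lambda$-convexity.
2. The JKO step strictly contracts relative entropy with respect to any input satisfying a logarithmic Sobolev inequality.
3. For strongly convex potentials, the constants stay bounded along the JKO and Wasserstein proximal gradient algorithms. The marginals of an unbalanced optimal plan between two $\lambda$-strongly log-concave measures keep the constant $1/\lambda$.

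**Organization.** Section 2 collects standard facts and Section 3 formulates the problem. The results are stated in Section 4 and illustrated in Section 5. Section 6 compares them with earlier work and Section 7 concludes. The proofs follow in the supplementary material.

## 2 Background

**Notations.** $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment, and $\mathcal P(Y)$ is the set of probability measures on $Y$. An absolutely continuous measure is identified with its density. We write $\mathrm{KL}$ for relative entropy and $T_\#\mu$ for a push-forward. $C_b^1$ consists of the bounded functions with bounded continuous gradient. A function $V$ is $\lambda$-convex if $V-\lambda|x|^2/2$ is convex.

### 2.1 Wasserstein distance

The quantity $W_2^2(\beta,\eta)$ is the least value of $\int|x-y|^2d\pi$ over couplings $\pi$ of $\beta,\eta\in\mathcal P_2$. If $\beta$ is absolutely continuous, Brenier's theorem [21] says that the optimal coupling is induced by a map $T_{\beta\to\eta}$. This map is the $\beta$-a.e. unique gradient of a convex function that pushes $\beta$ to $\eta$.

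### 2.2 Functional inequalities

For $\mu\in\mathcal P_2$, let $\sigma_{\rm LS}(\mu)$, $\sigma_{\rm T}(\mu)$ and $\sigma_{\rm P}(\mu)$ be the smallest $\sigma\in[0,\infty]$ such that, respectively,
$$
\begin{aligned}
\mathrm{KL}(\nu\|\mu)&\le\frac{\sigma^2}2\int|\nabla f|^2d\nu &&\text{for all probability measures }\nu=e^f\mu,\ f\in C_b^1,\\
W_2^2(\nu,\mu)&\le2\sigma^2\,\mathrm{KL}(\nu\|\mu)&&\text{for all probability measures }\nu,\\
\mathrm{Var}_\mu(f)&\le\sigma^2\int|\nabla f|^2d\mu&&\text{for all }f\in C_b^1.
\end{aligned}
$$
The symbol $\sigma_\bullet$ stands for any one of the three. If $\mu$ is absolutely continuous, we write $I(\nu\|\mu)=\int|\nabla f|^2d\nu$ for the Fisher information. If $\mu$ also has compact support, mollification extends the inequalities to Lipschitz $f$. We use three standard properties [4, 14, 19].

- **(P1)** $\sigma_{\rm P}\le\sigma_{\rm T}\le\sigma_{\rm LS}$. For $\mathcal N(m,\Sigma)$, all three equal $\|\Sigma\|_{\rm op}^{1/2}$. A probability density $e^{-V}$ with $V$ $\lambda$-convex and $\lambda>0$ has $\sigma_{\rm LS}\le\lambda^{-1/2}$.
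- **(P2)** If $P$ is $C^1$ and $L$-Lipschitz, then $\sigma_\bullet(P_\#\mu)\le L\sigma_\bullet(\mu)$. Moreover, $\sigma_\bullet(\mu*\mu')^2\le\sigma_\bullet(\mu)^2+\sigma_\bullet(\mu')^2$.
- **(P3)** $\sigma_\bullet$ is lower semicontinuous under weak convergence. For $\sigma_{\rm T}$, this is seen from the Bobkov–Götze dual form.

## 3 The JKO Step as Semi-Unbalanced Optimal Transport

Throughout, $V:\mathbb R^d\to(-\infty,\infty]$ is lower semicontinuous and $\lambda$-convex for some $\lambda\in\mathbb R$, and $\{V<\infty\}$ has nonempty interior. Convex domains with no-flux boundary conditions are thus included. The step size $h>0$ satisfies
$$\kappa:=1+\lambda h>0.$$
For $\eta\in\mathcal P_2$, put $\mathcal F(\eta)=\int(\log\eta+V)\,d\eta$ if $\eta$ has a density, and $\mathcal F(\eta)=\infty$ otherwise. For $\beta\in\mathcal P_2$, define
$$\Phi_\beta(\eta)=\mathcal F(\eta)+\frac1{2h}W_2^2(\eta,\beta),\qquad M(\beta)=\min_{\mathcal P_2}\Phi_\beta,\qquad J\beta=\operatorname*{arg\,min}_{\mathcal P_2}\Phi_\beta .$$
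The map $J$ is the JKO step. When $\alpha=e^{-V}$ is a probability density and $\tau=2h$,
$$\tau M(\beta)=\min_{\eta\in\mathcal P_2}\big\{W_2^2(\eta,\beta)+\tau\,\mathrm{KL}(\eta\|\alpha)\big\}.$$
This is the SUOT cost of [18] for probability measures. Its fixed marginal is $\beta$ and its relaxed marginal is $J\beta$.

The minimizer exists and is unique [8, Proposition 3.1 and Lemma 3.9]. We need two further published results.

*Convexity along generalized geodesics* [2, Lemma 9.2.1, Propositions 9.3.2 and 9.3.9]. Let $\beta$ be absolutely continuous and let $\mathcal F(\eta_0),\mathcal F(\eta_1)<\infty$. Put $R_i=T_{\beta\to\eta_i}$, $D=\|R_0-R_1\|_{L^2(\beta)}$ and $\eta_t=((1-t)R_0+tR_1)_\#\beta$. Then
$$\Phi_\beta(\eta_t)\le(1-t)\Phi_\beta(\eta_0)+t\Phi_\beta(\eta_1)-\frac{\kappa}{2h}t(1-t)D^2. \tag{2}$$
Take $\eta_1=J\beta$, use $\Phi_\beta(\eta_t)\ge M(\beta)$, divide by $1-t$ and let $t\to1$. This gives
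$$\Phi_\beta(\eta)-M(\beta)\ge\frac\kappa{2h}\|T_{\beta\to\eta}-T_{\beta\to J\beta}\|_{L^2(\beta)}^2\ge\frac{\kappa}{2h}W_2^2(\eta,J\beta). \tag{3}$$

*Contractivity* [8, Corollary 3.10]. For all $\beta,\mu\in\mathcal P_2$,
$$\kappa\,W_2(J\beta,J\mu)\le W_2(\beta,\mu). \tag{4}$$

## 4 Studies on Functional Inequalities

Section 4.1 gives the one-step bound and its sharpness. Section 4.2 treats relative entropy, and Sections 4.3 and 4.4 contain the applications.

### 4.1 The Gaussian Closed Form Bounds Every Measure

For $\sigma\ge0$, let
$$S(\sigma)=\frac{\sigma+\sqrt{\sigma^2+4h\kappa}}{2\kappa},\qquad\text{the positive root }s\text{ of }\quad\kappa s^2=\sigma s+h. \tag{5}$$
For $\lambda>0$, this is the standard deviation of the relaxed marginal in the one-dimensional case of [18, Theorem 2].

**Theorem 1.** *For every $d\ge1$ and every $\mu\in\mathcal P_2$,*
$$\sigma_{\rm LS}(J\mu)\le S\big(\sigma_{\rm LS}(\mu)\big),\qquad\sigma_{\rm T}(J\mu)\le S\big(\sigma_{\rm T}(\mu)\big),\qquad\sigma_{\rm P}(J\mu)\le S\big(\sigma_{\rm P}(\mu)\big),$$
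*with the convention $S(\infty)=\infty$.*

The proof is in Appendix A. Here is the plan for the first inequality. Let $\rho=J\mu$ and $s=S(\sigma_{\rm LS}(\mu))$. Given a perturbation $\nu$ of $\rho$, push it through the optimal map $T_{\rho\to\mu}$ to obtain a perturbation $\beta$ of $\mu$. We measure how far $\nu$ is from solving the SUOT problem with fixed marginal $\beta$, and prove
$$\frac{h}{\kappa s^2}\,\mathrm{KL}(\nu\|\rho)\ \le\ \Phi_\beta(\nu)-M(\beta)\ \le\ \frac h{2\kappa}\,I(\nu\|\rho). \tag{6}$$
The upper bound follows from (2), and the lower bound is the main step. For it, we subtract from $M$ its affine tangent at $\mu$ and compare the remainder with $\mathrm{KL}(\cdot\|\mu)$. At the least favorable $\beta$, the Wasserstein gradients of these two functionals are proportional. The middle term of (3) then becomes a Fisher information relative to $\mu$, to which the hypothesis applies.

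Neither the function $S$ nor the assumption on $V$ can be improved.

**Theorem 2.** *(a) If $V=\lambda|x|^2/2$, all three bounds of Theorem 1 are equalities for every Gaussian $\mu$.*

*(b) Let $V\in C^2(\mathbb R^d)$ be any function with bounded Hessian, and let $\lambda\in\mathbb R$. If one of the three bounds holds with this $\lambda$ for all Dirac masses and all small $h$, then $V$ is $\lambda$-convex.*

We prove this in Appendix B.

### 4.2 Contraction of Relative Entropy

The argument for the lower bound in (6) also gives a strong data-processing inequality for the nonlinear map $J$.

**Theorem 3.** *Let $\sigma=\sigma_{\rm LS}(\mu)<\infty$ and*
$$\theta=\frac{\sigma}{\kappa S(\sigma)}=1-\frac{h}{\kappa S(\sigma)^2}. \tag{7}$$
*Then $\mathrm{KL}(J\beta\|J\mu)\le\theta\,\mathrm{KL}(\beta\|\mu)$ for every $\beta\in\mathcal P_2$ with $\mathrm{KL}(\beta\|\mu)<\infty$.*

The measure $\mu$ need not be stationary. By Theorem 1, the estimate can be iterated along any trajectory that starts from such a $\mu$. Its proof is also in Appendix A.

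### 4.3 Guarantees for the JKO and Proximal Gradient Algorithms

**Theorem 4.** *Write $\sigma_k=\sigma_\bullet(\mu_k)$ and assume $\sigma_0<\infty$.*

*(a) The JKO iterates $\mu_{k+1}=J\mu_k$ satisfy*
$$\sigma_k^2\le\kappa^{-2k}\sigma_0^2+2h\sum_{j=1}^k\kappa^{1-2j}. \tag{8}$$
*If $\lambda>0$, then for every $h>0$ they also satisfy*
$$\sigma_k\le\lambda^{-1/2}+(1+\lambda h)^{-k}\big(\sigma_0-\lambda^{-1/2}\big)_+ .$$

*(b) Let $V\in C^2$ with $0\prec\lambda\,\mathsf{Id}\preceq\nabla^2V\preceq L\,\mathsf{Id}$, and let $h\le1/L$. Let $J^0$ be the JKO step with zero potential. The Wasserstein proximal gradient iterates [20, 23], defined by $\mu_{k+1}=J^0\big((\mathrm{id}-h\nabla V)_\#\mu_k\big)$, satisfy*
$$\sigma_k\le\lambda^{-1/2}+(1-\lambda h)^{k}\big(\sigma_0-\lambda^{-1/2}\big)_+ .$$

In both algorithms, the limiting bound is the Bakry–Émery constant of the target, with no loss from the step size. The proof is in Appendix C.

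**Remark 1.** Interaction energies are covered as well. Let $K\in C^2$ be even and $\lambda_K$-convex with bounded Hessian, and assume $1+(\lambda+\lambda_K)h>0$. Let $\rho$ minimize $\Phi_\mu(\eta)+\frac12\int K*\eta\,d\eta$. Compare $\rho$ with $(1-t)\rho+t\eta$, use the convexity of $\Phi_\mu$ under mixtures, and let $t\to0$. This shows that $\rho$ minimizes $\Phi_\mu(\eta)+\int K*\rho\,d\eta$. Hence $\rho$ is the JKO step for the potential $V+K*\rho$, and Theorem 1 applies with $\lambda+\lambda_K$ in place of $\lambda$.

### 4.4 Marginals of Unbalanced Optimal Transport

We now relax both marginals, as in [17]. For finite measures, $\mathrm{KL}(r\alpha\|\alpha)$ means $\int(r\log r-r+1)\,d\alpha$.

**Theorem 5.** *Let $\alpha_i=e^{-V_i}$, $i=0,1$, be probability densities with $V_i$ $\lambda$-convex and $\lambda>0$. Let $\tau_0,\tau_1>0$, and let $\pi$ minimize*
$$\int|x-y|^2d\pi+\tau_0\,\mathrm{KL}(\pi_x\|\alpha_0)+\tau_1\,\mathrm{KL}(\pi_y\|\alpha_1)$$
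*over finite positive measures. Then $\pi\ne0$, and both of its normalized marginals satisfy $\sigma_{\rm LS}\le\lambda^{-1/2}$.*

Equality holds for $\alpha_0=\alpha_1=\mathcal N(0,\lambda^{-1}\mathsf{Id})$. See Appendix C for the proof.

## 5 Examples

*Loss of log-concavity.* Let $d=1$ and $h<1$. Take $V=x^2/2$ on $[-1,1]$ and $V=\infty$ elsewhere. Let $\mu$ be the standard Gaussian conditioned on $[-2,2]$. Both $e^{-V}$ and $\mu$ are $1$-strongly log-concave. By Lemma 2 below,
$$J\mu\ \propto\ \exp\Big(\frac{\varphi(x)-(1+h)x^2/2}{h}\Big)\quad\text{on }[-1,1],$$
where $\varphi$ is convex and $\varphi'$ pushes $J\mu$ to $\mu$. If $J\mu$ were log-concave, $\varphi'$ would be $(1+h)$-Lipschitz on $(-1,1)$. Its image would have length less than $4$, which is impossible. So a single step destroys log-concavity. Theorem 4 nevertheless gives $\sigma_{\rm LS}(J^k\mu)\le1$ for all $k$.

*The continuous limit.* As $h\to0$ and $kh\to t$, the right side of (8) converges to (1). The discrete estimate therefore recovers the sharp constant of the Fokker–Planck flow.

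## 6 Related work

The Gaussian closed form, and the use of the SUOT value as a function of its fixed marginal, are taken from [18]. That paper studies barycenters and does not consider functional inequalities for the relaxed marginal. The pairing of linear convexity with Wasserstein geometry goes back to [1], and Gaussian JKO steps were also computed in [23].

The closest result on the scheme is the contractivity theorem of Cherf, Coudreuse, Farinelli, Di Marino, Naldi and Santambrogio [8]. It extends a theorem of Han and Zhu for internal energies, described in [8, Section 1]. The proof in [8] also applies (3) to an optimality gap, with the competitor held fixed while the input moves along a geodesic. In (6), the competitor and the input move together. Our Talagrand and Poincaré bounds rely on (4). The logarithmic Sobolev bound uses it only for the continuity of $J$.

Other works connect the scheme to inequalities for the *equilibrium* measure. Caillet and Coudreuse [6] use the scheme to prove generalized logarithmic Sobolev inequalities. The paper [24] discusses the contraction of entropy toward a target satisfying such an inequality, and in that stationary case its factor is better than the one in Theorem 3. For the iterates themselves, the Lipschitz bound of [11] can be combined with a perturbation argument. The resulting constants depend on the domain and on the regularity of the initial density.

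For the unadjusted Langevin algorithm, propagation of the inequality follows from (P2) [22]. Along Wasserstein geodesics, Gozlan, Malamut and Waldspurger [15] prove a sharp Talagrand inequality when the endpoints are strongly log-concave. They also show that, for general endpoints in dimension at least two, the constants need not be convex along the geodesic.

Several devices in our proofs are borrowed. The variation of a Legendre transform is Gangbo's [13]. Transport inequalities are proved through extremizers by Fontbona, Gozlan and Jabir [12]. The dual form of Lemma 4 is an analogue of the Hamilton–Jacobi hypercontractivity of Bobkov, Gentil and Ledoux [5].

## 7 Conclusion

We have determined the worst-case effect of a JKO step on the logarithmic Sobolev, Talagrand and Poincaré constants. In each case it is given by the Gaussian SUOT formula.

Some questions remain. We do not claim that Theorem 3 is sharp. Translates of an isotropic Gaussian give the ratio $\theta^2$, so the best factor lies in $[\theta^2,\theta]$. Our argument also does not cover isoperimetric inequalities or the entropically regularized step.

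---

# Supplementary Materials

Appendix A proves Theorems 1 and 3. It first reduces them to compactly supported data, then develops a dual description of the step and bounds the optimality gap. Appendix B proves Theorem 2, and Appendix C proves Theorems 4 and 5.

## A Proofs for Theorem 1 and Theorem 3

### A.1 Reduction to regular data

Call $(V,\mu)$ *regular* if the following two conditions hold.

- $V$ is finite and continuous on a compact convex set $\Omega$ with nonempty interior, and is infinite elsewhere.
- $\mu$ is absolutely continuous and is supported in a closed cube $Y$.

**Lemma 1.** *It suffices to prove Theorems 1 and 3 for regular data.*

*Proof.* First let $\mu$ satisfy the second condition, with $V$ general. Exhaust the interior of $\{V<\infty\}$ by increasing compact convex sets $\Omega_n$ with nonempty interior. The function $V$ is continuous on each $\Omega_n$. Let $J_n$ be the step for the potential equal to $V$ on $\Omega_n$ and to $\infty$ elsewhere.

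Let $\beta\in\mathcal P_2$ be absolutely continuous and put $\eta=J\beta$. The boundary of a convex set is Lebesgue null, so $\eta(\Omega_n)\to1$. The functions $\log\eta$, $V$ and $|x|^2$ are $\eta$-integrable. By dominated convergence,
$$\Phi_\beta(J_n\beta)\le\Phi_\beta\big(\eta(\cdot\,|\,\Omega_n)\big)\longrightarrow M(\beta).$$
Thus $J_n\beta\to J\beta$ by (3). Both theorems pass from $J_n$ to $J$, by (P3) and the joint lower semicontinuity of $\mathrm{KL}$.

Now let $\mu\in\mathcal P_2$ be arbitrary. The map $P_n(y)=(n\tanh(y_i/n))_{i\le d}$ is a $1$-Lipschitz diffeomorphism onto an open cube. Put
$$\mu_n=(P_n)_\#\big(\mu*\mathcal N(0,n^{-2}\mathsf{Id})\big),$$
and define $\beta_n$ from $\beta$ in the same way. These measures satisfy the second condition and converge in $W_2$ to $\mu$ and $\beta$. By (P2), $\sigma_\bullet(\mu_n)^2\le\sigma_\bullet(\mu)^2+n^{-2}$. By data processing, $\mathrm{KL}(\beta_n\|\mu_n)\le\mathrm{KL}(\beta\|\mu)$. Finally, $J$ is continuous by (4), while $S$ and $\theta$ are continuous and increasing in $\sigma$. Lower semicontinuity again gives both theorems. ∎

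In the rest of Appendix A, the data are regular. In particular, $\sigma_\bullet(\mu)>0$.

### A.2 Dual description of the step

Put $U=V+|x|^2/(2h)$ on $\Omega$. For $\psi\in C(Y)$ and $x\in\mathbb R^d$, define
$$\psi^*(x)=\max_{y\in Y}\{x\cdot y-\psi(y)\},\qquad Z(\psi)=\log\int_\Omega e^{\psi^*/h-U}dx .$$
The function $\psi^*$ is convex and Lipschitz, and every maximizing $y$ is a subgradient at $x$. Hence, for a.e. $x$, the maximizer is unique and equals $\nabla\psi^*(x)$. Set
$$\eta_\psi=e^{\psi^*/h-U-Z(\psi)}\mathbf 1_\Omega,\qquad\beta_\psi=(\nabla\psi^*)_\#\eta_\psi,\qquad L_\psi(\beta)=\frac1h\int\Big(\frac{|y|^2}2-\psi\Big)d\beta-Z(\psi).$$
Let $\mathcal C$ be the class of convex Lipschitz functions on $\mathbb R^d$. We also view them, by restriction, as elements of $C(Y)$.

**Lemma 2.** *(a) If $\beta\in\mathcal P(Y)$ and $\mathcal F(\eta)<\infty$, then*
$$\Phi_\beta(\eta)\ge\mathrm{KL}(\eta\|\eta_\psi)+L_\psi(\beta), \tag{9}$$
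*with equality when $\beta=(\nabla\psi^*)_\#\eta$. In particular, $J\beta_\psi=\eta_\psi$ and $M(\beta_\psi)=L_\psi(\beta_\psi)$.*

*(b) For $\chi\in C(Y)$, we have $\frac{d}{d\varepsilon}Z(\psi+\varepsilon\chi)\big|_{\varepsilon=0}=-\frac1h\int\chi\,d\beta_\psi$.*

*(c) Let $A:C(Y)\to\mathbb R$ be continuous and order-reversing, with $A(\psi+c)=A(\psi)-c/h$ for constants $c$. Then $A-Z$ attains its maximum over $C(Y)$ at an element of $\mathcal C$.*

*(d) Every $\beta\in\mathcal P(Y)$ equals $\beta_\psi$ for some $\psi\in\mathcal C$.*

*(e) If $\psi\in\mathcal C$ and $\beta_\psi$ is absolutely continuous, then $\nabla\psi\circ\nabla\psi^*=\mathrm{id}$ holds $\eta_\psi$-a.e., and $\nabla\psi=T_{\beta_\psi\to\eta_\psi}$.*

*Proof.* (a) Integrate $x\cdot y\le\psi^*(x)+\psi(y)$ against an optimal coupling of $\eta$ and $\beta$. We get
$$\Phi_\beta(\eta)\ge\int\Big(\log\eta+U-\frac{\psi^*}h\Big)d\eta+\frac1h\int\Big(\frac{|y|^2}2-\psi\Big)d\beta,$$
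which is (9). If $\beta=(\nabla\psi^*)_\#\eta$, the coupling $y=\nabla\psi^*(x)$ gives the reverse inequality.

(b) Wherever the maximizer is unique, the derivative of $(\psi+\varepsilon\chi)^*(x)$ at $\varepsilon=0$ is $-\chi(\nabla\psi^*(x))$. The difference quotients are bounded by $\|\chi\|_\infty$, so we may differentiate under the integral.

(c) Put $\bar\psi(y)=\max_{x\in\Omega}\{x\cdot y-\psi^*(x)\}$. This function is convex on $\mathbb R^d$, with Lipschitz constant at most $\max_\Omega|x|$. Since $\bar\psi\le\psi$ on $Y$, we have $\bar\psi^*\ge\psi^*$. The definition of $\bar\psi$ gives the opposite inequality on $\Omega$. Hence $Z(\bar\psi)=Z(\psi)$ and $A(\bar\psi)\ge A(\psi)$.

The functional $A-Z$ is continuous and is unchanged by adding constants. It therefore has a uniformly Lipschitz maximizing sequence that vanishes at a fixed point of $Y$. The Arzelà–Ascoli theorem gives a maximizer $\psi$, and then $\bar\psi\in\mathcal C$ is a maximizer too.

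(d) Apply (c) to $A(\psi)=-\frac1h\int\psi\,d\beta$. By (b), the first-order condition is $\beta_\psi=\beta$.

(e) Since $\beta_\psi$ is absolutely continuous, for $\eta_\psi$-a.e. $x$ the point $y=\nabla\psi^*(x)$ is interior to $Y$ and $\psi$ is differentiable there. This point maximizes $x\cdot y-\psi(y)$, so $\nabla\psi(y)=x$. Brenier's theorem gives the last claim. ∎

### A.3 The optimality gap

Fix $\psi_0\in\mathcal C$ with $\beta_{\psi_0}=\mu$, and add a constant so that $Z(\psi_0)=0$. Write
$$\rho=J\mu=\eta_{\psi_0},\qquad T=\nabla\psi_0^*,\qquad E(\beta)=M(\beta)-L_{\psi_0}(\beta).$$
Thus $E$ is the SUOT value minus its affine tangent at $\mu$.

Let $\nu=w\rho$ be a probability measure with $w$ bounded, and put $\beta=T_\#\nu$. By Lemma 2(e),
$$\beta=(w\circ\nabla\psi_0)\,\mu,\qquad\mathrm{KL}(\beta\|\mu)=\mathrm{KL}(\nu\|\rho),\qquad T_{\beta\to\nu}=\nabla\psi_0. \tag{10}$$
Every probability measure $\beta=v\mu$ with $v$ bounded arises in this way, from $w=v\circ T$. The equality case of (9) gives
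$$G(\nu):=\Phi_\beta(\nu)-M(\beta)=\mathrm{KL}(\nu\|\rho)-E(\beta). \tag{11}$$

**Lemma 3.** *Let $\nu=e^f\rho$ be a probability measure with $f\in C_b^1$. Put $\beta=T_\#\nu$ and $I=I(\nu\|\rho)$. Then*
$$G(\nu)\le\frac{h}{2\kappa}I,\qquad\kappa\,W_2(\nu,\rho)\le h\sqrt I+W_2(\beta,\mu).$$

*Proof.* We have $\mathrm{KL}(\eta\|\rho)-\int f\,d\eta=\mathrm{KL}(\eta\|\nu)\ge0$. Hence (9) gives $\Phi_\beta(\eta)\ge\int f\,d\eta+L_{\psi_0}(\beta)$, with equality at $\eta=\nu$. That is,
$$\Phi_\beta(\eta)-\Phi_\beta(\nu)\ge\int f\,d\eta-\int f\,d\nu .$$
Apply this to the curve $\eta_t$ of (2), with $\eta_0=\nu$ and $\eta_1=J\beta$. We obtain
$$-tG(\nu)-\frac\kappa{2h}t(1-t)D^2\ge\int\big[f(R_0+t(R_1-R_0))-f(R_0)\big]\,d\beta .$$
Divide by $t$ and let $t\to0$. Since $(R_0)_\#\beta=\nu$, the Cauchy–Schwarz inequality yields
$$G(\nu)+\frac\kappa{2h}D^2\le\sqrt I\,D .$$
Maximizing $\sqrt I\,D-\kappa D^2/(2h)$ over $D$ proves the first claim.

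By (3), $G(\nu)\ge\kappa D^2/(2h)$, so the last display also gives $\kappa D\le h\sqrt I$. The second claim follows from $W_2(\nu,\rho)\le D+W_2(J\beta,J\mu)$ and (4). ∎

The next lemma is the central step.

**Lemma 4.** *Let $\sigma=\sigma_{\rm LS}(\mu)<\infty$, and let $\theta\in(0,1)$ be given by (7). Then*
$$E(\beta)\le\theta\,\mathrm{KL}(\beta\|\mu)\qquad\text{for all }\beta\in\mathcal P(Y).$$

*Proof.* For $\psi\in C(Y)$, put
$$g_\psi=\frac{\psi_0-\psi}{h\theta},\qquad A(\psi)=\theta\log\int e^{g_\psi}d\mu .$$
This functional satisfies the assumptions of Lemma 2(c). Let $m=\max(A-Z)$. By Lemma 2(a) and the variational formula for entropy,
$$E(\beta_\psi)=\theta\int g_\psi\,d\beta_\psi-Z(\psi)\le\theta\,\mathrm{KL}(\beta_\psi\|\mu)+A(\psi)-Z(\psi). \tag{12}$$
Equality holds in (12) if $\beta_\psi$ is proportional to $e^{g_\psi}\mu$. In view of Lemma 2(d), it suffices to show that $m\le0$.

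Let $\psi\in\mathcal C$ maximize $A-Z$ over $C(Y)$, and put
$$\beta=\frac{e^{g_\psi}\mu}{\int e^{g_\psi}d\mu}.$$
The derivative of $A$ at $\psi$ in the direction $\chi$ is $-\frac1h\int\chi\,d\beta$. By Lemma 2(b), the first-order condition is therefore $\beta_\psi=\beta$. So (12) is an equality:
$$E(\beta)=\theta H+m,\qquad H:=\mathrm{KL}(\beta\|\mu)<\infty .$$

The density of $\beta$ with respect to $\mu$ is bounded, so $\beta=T_\#\nu$ for some $\nu$ as in (10). The optimal map from $\beta$ to $\nu$ is $\nabla\psi_0$. By Lemma 2(a) and (e), the optimal map from $\beta$ to $J\beta$ is $\nabla\psi$. Now (11), (3) and the logarithmic Sobolev inequality for $\mu$ give
$$(1-\theta)H-m=G(\nu)\ge\frac\kappa{2h}\int|\nabla\psi_0-\nabla\psi|^2d\beta=\frac{\kappa h\theta^2}{2}\,I(\beta\|\mu)\ge\frac{\kappa h\theta^2}{\sigma^2}H .$$
The last step is allowed because $g_\psi$ is Lipschitz. By (7),
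$$\frac{\kappa h\theta^2}{\sigma^2}=\frac{h}{\kappa S(\sigma)^2}=1-\theta .$$
Hence $m\le0$. ∎

For the Poincaré inequality, we also need a standard comparison.

**Lemma 5.** *Let $\sigma=\sigma_{\rm P}(\mu)<\infty$, and let $\beta=(1+v)\mu$ be a probability measure with $|v|\le\delta<1$. Then*
$$W_2^2(\beta,\mu)\le\frac{\sigma^2\|v\|_{L^2(\mu)}^2}{1-\delta}.$$

*Proof.* For bounded Lipschitz $g$, let $Q_tg(y)=\inf_z\{g(z)+|y-z|^2/(2t)\}$ and $Q_0g=g$. This function is Lipschitz in $(t,y)$ and satisfies $\partial_tQ_tg=-\frac12|\nabla Q_tg|^2$ a.e. Since $\mu$ is absolutely continuous and $\int v\,d\mu=0$,
$$
\begin{aligned}
\int Q_1g\,d\beta-\int g\,d\mu&=\int_0^1\!\!\int\Big[v\,Q_tg-\frac{1+tv}2|\nabla Q_tg|^2\Big]d\mu\,dt\\
&\le\sup_{a\ge0}\Big\{\sigma\|v\|_{L^2(\mu)}\,a-\frac{1-\delta}2a^2\Big\}=\frac{\sigma^2\|v\|^2_{L^2(\mu)}}{2(1-\delta)} .
\end{aligned}
$$
By Kantorovich duality, the supremum of the left side over $g$ is $\frac12W_2^2(\beta,\mu)$. ∎

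### A.4 Proof for Theorem 1

In each part, $\sigma\in(0,\infty)$ is the relevant constant of $\mu$, and $s=S(\sigma)$.

**Logarithmic Sobolev inequality.** Let $\nu=e^f\rho$ be a probability measure with $f\in C_b^1$. By (7), (10), (11) and Lemmas 4 and 3,
$$\frac{h}{\kappa s^2}\,\mathrm{KL}(\nu\|\rho)=(1-\theta)\,\mathrm{KL}(\nu\|\rho)\le G(\nu)\le\frac h{2\kappa}\,I(\nu\|\rho).$$
This is (6), and it says that $\sigma_{\rm LS}(\rho)\le s$.

**Talagrand inequality.** Lemma 3, (10) and the Talagrand inequality for $\mu$ give
$$\kappa\,W_2(\nu,\rho)\le h\sqrt{I(\nu\|\rho)}+\sigma\sqrt{2\,\mathrm{KL}(\nu\|\rho)} \tag{13}$$
for $\nu=e^f\rho$ with $f\in C_b^1$. The same bound holds when $f$ is only Lipschitz on $\Omega$. To see this, extend $f$ to a bounded Lipschitz function, mollify and renormalize. The functions converge uniformly and their gradients converge boundedly a.e., so every term in (13) converges.

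The functional $\nu\mapsto W_2^2(\nu,\rho)/(2s^2)-\mathrm{KL}(\nu\|\rho)$ is upper semicontinuous on the compact set $\mathcal P(\Omega)$. Let $\nu$ be a maximizer, and suppose that the maximum is positive. Then $\nu\ll\rho$, and $W:=W_2(\nu,\rho)$ satisfies
$$\sqrt{2\,\mathrm{KL}(\nu\|\rho)}<W/s .$$

Let $(u,u^c)$ be Kantorovich potentials for $(\nu,\rho)$ and the cost $|x-y|^2/2$. The function $u$ is Lipschitz on $\Omega$. Since $T_{\nu\to\rho}=\mathrm{id}-\nabla u$, we have $\int|\nabla u|^2d\nu=W^2$. For all $\eta\in\mathcal P(\Omega)$,
$$\tfrac12W_2^2(\eta,\rho)\ge\int u\,d\eta+\int u^c\,d\rho,$$
with equality at $\eta=\nu$. Hence $\nu$ also maximizes $s^{-2}\int u\,d\eta-\mathrm{KL}(\eta\|\rho)$. This forces $\nu\propto e^{u/s^2}\rho$, and so $\sqrt{I(\nu\|\rho)}=W/s^2$.

Substituting in (13) and using (5), we find
$$\kappa W<\Big(\frac h{s^2}+\frac\sigma s\Big)W=\kappa W,$$
a contradiction. Thus $\sigma_{\rm T}(\rho)\le s$.

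**Poincaré inequality.** Let $u$ be smooth and bounded, with bounded derivatives and $\int u\,d\rho=0$. Put $a=\|u\|_{L^2(\rho)}$, $b=\|\nabla u\|_{L^2(\rho)}$ and $\nu_\varepsilon=(1+\varepsilon u)\rho$ for small $\varepsilon>0$. Then $\sqrt{I(\nu_\varepsilon\|\rho)}=\varepsilon b+o(\varepsilon)$.

By (10), $T_\#\nu_\varepsilon=(1+\varepsilon\,u\circ\nabla\psi_0)\mu$, and $\|u\circ\nabla\psi_0\|_{L^2(\mu)}=a$. Lemmas 3 and 5 therefore give
$$\kappa\,W_2(\nu_\varepsilon,\rho)\le\varepsilon(hb+\sigma a)+o(\varepsilon).$$
On the other hand, Taylor's formula under an optimal coupling gives
$$\varepsilon a^2=\int u\,d\nu_\varepsilon-\int u\,d\rho\le b\,W_2(\nu_\varepsilon,\rho)+\tfrac12\|\nabla^2u\|_\infty W_2^2(\nu_\varepsilon,\rho).$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $\kappa a^2\le\sigma ab+hb^2$. By (5), this means $a\le sb$. Approximation in $C^1(\Omega)$ gives $\sigma_{\rm P}(\rho)\le s$.

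Lemma 1 completes the proof. ∎

### A.5 Proof for Theorem 3

If $\mathrm{KL}(\beta\|\mu)<\infty$, then $\beta\in\mathcal P(Y)$. Apply (9) with $\psi=\psi_0$ and $\eta=J\beta$, and then Lemma 4:
$$\mathrm{KL}(J\beta\|J\mu)\le M(\beta)-L_{\psi_0}(\beta)=E(\beta)\le\theta\,\mathrm{KL}(\beta\|\mu).$$
Lemma 1 removes the regularity assumption. ∎

## B Proof for Theorem 2

(a) We use the moment-matching argument of [18]. After a rotation, $\mu=\bigotimes_i\mathcal N(m_i,\sigma_i^2)$. Let $\eta$ have coordinate means $a_i$ and standard deviations $r_i$. Among such measures, the product Gaussian has the largest differential entropy. Moreover,
$$W_2^2(\eta,\mu)\ge\sum_i\big[(a_i-m_i)^2+(r_i-\sigma_i)^2\big]$$
by the Cauchy–Schwarz inequality. Hence
$$\Phi_\mu(\eta)\ge\sum_i\Big[-\log\big(r_i\sqrt{2\pi e}\big)+\frac\lambda2(a_i^2+r_i^2)+\frac{(a_i-m_i)^2+(r_i-\sigma_i)^2}{2h}\Big],$$
with equality for product Gaussians. The right side is minimal when $a_i=m_i/\kappa$ and $\kappa r_i^2=\sigma_ir_i+h$. Therefore
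$$J\mu=\bigotimes_i\mathcal N\big(m_i/\kappa,\,S(\sigma_i)^2\big).$$
Since $S$ is increasing, (P1) gives the three equalities.

(b) By (P1), each of the three bounds implies $\sigma_{\rm P}(J\delta_y)^2\le S(0)^2=h/\kappa$. For small $h$, the measure $\rho_h=J\delta_y$ is proportional to $e^{-U_h}$, where $U_h=V+|x-y|^2/(2h)$.

Let $e$ be a unit vector. Integration by parts gives
$$\mathrm{Cov}_{\rho_h}(e\cdot x,\partial_eU_h)=1,\qquad\mathrm{Var}_{\rho_h}(\partial_eU_h)=\int\partial_{ee}U_h\,d\rho_h .$$
By the Cauchy–Schwarz and Poincaré inequalities,
$$1\le\frac h\kappa\Big(\frac1h+\int\partial_{ee}V\,d\rho_h\Big),\qquad\text{that is,}\qquad\int\partial_{ee}V\,d\rho_h\ge\lambda .$$
As $h\to0$, $\rho_h$ converges weakly to $\delta_y$. Hence $\partial_{ee}V(y)\ge\lambda$. ∎

## C Proofs for Theorem 4 and Theorem 5

### C.1 Proof for Theorem 4

(a) Insert $\sigma s\le\sigma^2/(2\kappa)+\kappa s^2/2$ into (5). This gives
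$$S(\sigma)^2\le\kappa^{-2}\sigma^2+2h/\kappa,$$
and (8) follows from Theorem 1 by induction.

Next, $0<S'\le1/\kappa$. If $\lambda>0$, then (5) also shows that $S(\lambda^{-1/2})=\lambda^{-1/2}$. Thus
$$\big(\sigma_{k+1}-\lambda^{-1/2}\big)_+\le\kappa^{-1}\big(\sigma_k-\lambda^{-1/2}\big)_+ ,$$
which gives the second bound.

(b) The map $\mathrm{id}-h\nabla V$ is $(1-\lambda h)$-Lipschitz. By (P2) and Theorem 1 with zero potential, $\sigma_{k+1}\le\tilde S(\sigma_k)$. Here $\tilde S(\sigma)$ is the positive root of $s^2=(1-\lambda h)\sigma s+h$. The function $\tilde S$ is nondecreasing, is $(1-\lambda h)$-Lipschitz, and fixes $\lambda^{-1/2}$. We conclude as in (a). ∎

### C.2 Proof for Theorem 5

We separate the total mass as in [18]. Write a competitor as $m\bar\pi$, where $\bar\pi$ is a probability measure with marginals $\rho_0,\rho_1$. The objective equals
$$m\,\Upsilon(\bar\pi)+(\tau_0+\tau_1)(m\log m-m+1),\qquad\Upsilon(\bar\pi)=\int|x-y|^2d\bar\pi+\sum_{i=0,1}\tau_i\,\mathrm{KL}(\rho_i\|\alpha_i).$$
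The value $\Upsilon(\alpha_0\otimes\alpha_1)$ is finite, and $m\log m$ has slope $-\infty$ at $0$. So a minimizer has $m>0$, and its normalization minimizes $\Upsilon$. Its marginals have finite entropy relative to strongly log-concave measures, and hence lie in $\mathcal P_2$.

Let $J_i$ be the JKO step with potential $V_i$ and step size $\tau_i/2$. Minimizing over one marginal at a time gives $\rho_0=J_0\rho_1$ and $\rho_1=J_1\rho_0$. By (4), $J_0J_1$ is a strict contraction of $\mathcal P_2$. Its fixed point is $\rho_0$, so $(J_0J_1)^k\delta_0\to\rho_0$.

By Theorem 4(a), each $J_i$ preserves the class $\{\sigma_{\rm LS}\le\lambda^{-1/2}\}$. This class contains $\delta_0$ and is closed by (P3). It therefore contains $\rho_0$, and also $\rho_1=J_1\rho_0$. ∎
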